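# Minimax Regret on Patterns Using Random Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Tang (2022) that the minimax regret on patterns of length $n$ is at most $cn^{1/3}(\log n)^{4/3}$. The proof rounds log-probabilities to a grid without bias, applies Jensen's inequality, and counts the rounded distributions up to relabeling. It uses no maximum likelihood estimator, monotonicity or divergence covering. The constant improves from $c=38$ to $c=6$.

**Keywords:** Patterns, profiles, minimax regret, universal prediction, random rounding

## 1. Introduction

What does it cost to predict the repetitions in an iid sequence without knowing its distribution? Under log-loss, this cost is the minimax regret $\hat R(\mathcal I_\Psi^n)$ of the class of patterns, defined in Sections 1.1 and 1.2. For large $n$ it is known to be at least of order $n^{1/3}$, and Acharya et al. (2013) showed that it is at most $n^{1/3}(\log n)^4$. Tang (2022) lowered the exponent of the logarithm to $4/3$. We give a simpler proof of that theorem. All logarithms are natural.

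**Theorem 1** *For every $n\ge 1$,*

$$\hat R(\mathcal I_\Psi^n)\le 6\,n^{1/3}(\log n)^{4/3}. \tag{1}$$

Tang's constant is $38$ for all $n$ and $2$ in the limit $n\to\infty$. The limiting constant here is $3/2$ (Remark 4).

The proof occupies Sections 3 and 4. Its only tools are Jensen's inequality and Hoeffding's lemma, whose short proof we include.

### 1.1. Patterns, Profiles and Their Induced Probabilities

The *pattern* of a sequence $x^n=x_1,\dots,x_n$ is obtained by renaming its symbols $1,2,\dots$ in order of first appearance. Its *profile* is the multiset of its nonzero symbol counts. For example, $\mathsf{patt}(\textit{letter})=123324$ and $\mathsf{prof}(\textit{letter})=\{2,2,1,1\}$.

Let $P=(p(1),\dots,p(k))$ be a probability on $[k]=\{1,\dots,k\}$, and write $P^{\otimes n}(x^n)=p(x_1)\cdots p(x_n)$. The induced distribution on profiles is

$$\mu_P(\varphi)\triangleq\sum_{x^n:\ \mathsf{prof}(x^n)=\varphi}P^{\otimes n}(x^n). \tag{2}$$

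Permuting the entries of $P$ does not change $\mu_P$.

**Definition 2** *Let $\mathcal I^n_{\Psi,k}=\{\mu_P : P \text{ is a probability on } [k]\}$ and $\mathcal I_\Psi^n=\mathcal I^n_{\Psi,n}$.*

The class $\mathcal I_\Psi^n$ is the one in Tang (2022, Definition 2). We keep $k$ general because this takes no extra work, and it lets us extend the bound to infinite alphabets in Appendix A.

### 1.2. Minimax Regret

The *minimax regret* of a class $\mathcal I$ of distributions on profiles is

$$\hat R(\mathcal I)\triangleq\inf_{\mu}\ \sup_{\nu\in\mathcal I}\ \sup_{\varphi:\ \nu(\varphi)>0}\log\frac{\nu(\varphi)}{\mu(\varphi)}, \tag{3}$$

where $\mu$ ranges over all distributions on profiles. To prove $\hat R(\mathcal I)\le r$, it is enough to find one $\mu$ with $\nu(\varphi)\le e^r\mu(\varphi)$ for all $\nu\in\mathcal I$ and all $\varphi$.

Patterns and profiles have the same minimax regret (Orlitsky et al., 2004). We do not rely on this, since every argument below also holds with $\mathsf{patt}$ in place of $\mathsf{prof}$.

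### 1.3. Earlier Bounds and Related Techniques

Orlitsky et al. (2004) bounded the regret by $O(\sqrt n)$ by counting profiles. Acharya et al. (2013) reached the exponent $1/3$ using Poisson sampling. For monotonic distributions on $O(n)$ symbols, Shamir (2007) used grids with exponentially growing spacing to obtain average redundancy $O(n^{1/3}\log^2 n)$.

The closest work is Tang (2022). That proof first reduces to monotonic distributions. It then identifies the monotonic maximum likelihood estimator as that of Grenander (1956), and uses its local average property to turn a log-likelihood ratio into a Kullback-Leibler (KL) divergence. Finally, it builds a KL covering whose centers preserve ties between probabilities. We keep three of its ingredients: geometrically spaced levels, counting distributions by the number of symbols at each level, and a uniform mixture as in Yang and Barron (1999). Lemma 3 below replaces everything else.

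Discretization is also used in the study of profile maximum likelihood. Charikar et al. (2019, Lemma 4.4) round probabilities down to powers of $1+\varepsilon$, which loses a factor $e^{n\varepsilon}$ in profile probability. Han and Shiragur (2020) construct coverings in which one profile probability is compared with a power of another.

Averaging over a random parameter centered at the comparator, so that the first-order error cancels, is a known device. Kakade and Ng (2005) use it to bound the regret of Bayesian mixtures, and Shamir (2020) combines it with a uniform prior on a grid for logistic regression. Random quantization plays a similar role in minimum description length (Barron et al., 2008). Our contribution is the observation that this device, applied to log-probabilities, proves Theorem 1 directly.

## 2. Overview of Proof

Restrict log-probabilities to a grid with spacing $\varepsilon$ and range $O(\log n)$. Up to relabeling, only $\exp(O(\varepsilon^{-1}\log^2 n))$ distributions on $[n]$ remain. Rounding to the nearest grid point can change the log-probability of a sequence by an amount of order $n\varepsilon$, which would give regret $O(\sqrt n\log n)$.

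We round at random instead. Apart from normalization, the log-probability of a sequence is linear in the quantities being rounded, so unbiased rounding preserves it on average. Normalization costs only $n\varepsilon^2/8$. We show this in Section 3. In Section 4 we count the rounded distributions and balance $n\varepsilon^2$ against $\varepsilon^{-1}\log^2 n$.

## 3. Upper Bounds Using Random Rounding

Fix integers $n\ge2$ and $k,t\ge1$. Let

$$\varepsilon=\frac{\log(nk)}{t},\qquad G=\{0,\varepsilon,2\varepsilon,\dots,t\varepsilon\}.$$

For $\theta\in G^k$, let $Q_\theta$ be the probability on $[k]$ given by $q_\theta(i)=e^{\theta_i}/\sum_j e^{\theta_j}$.

We recall the lemma of Hoeffding (1963): if a random variable $Y$ lies in an interval of length $\varepsilon$, then

$$\mathbb E\,e^Y\le e^{\mathbb EY+\varepsilon^2/8}. \tag{4}$$

Indeed, the second derivative of $f(\lambda)=\log\mathbb E\,e^{\lambda Y}$ is the variance of a distribution on the same interval, so it is at most $\varepsilon^2/4$. Hence $f(1)\le f(0)+f'(0)+\varepsilon^2/8$, which is (4).

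**Lemma 3** *For every probability $P$ on $[k]$, there is a random vector $\Theta\in G^k$ such that for all $x^n\in[k]^n$,*

$$P^{\otimes n}(x^n)\le e^{1+n\varepsilon^2/8}\ \mathbb E\,Q_\Theta^{\otimes n}(x^n). \tag{5}$$

**Proof** Let $w_i=\max\{1,\,nk\,p(i)\}$. Then $\sum_i w_i\le nk+k$ and $0\le\log w_i\le t\varepsilon$. In particular, $\log w_i$ is a convex combination of two consecutive points of $G$. Independently for each $i$, let $\Theta_i$ take those two values with the corresponding probabilities, so that $\mathbb E\,\Theta_i=\log w_i$.

By Jensen's inequality and (4),

$$\mathbb E\log\sum_j e^{\Theta_j}\ \le\ \log\sum_j\mathbb E\,e^{\Theta_j}\ \le\ \log(nk+k)+\frac{\varepsilon^2}{8}\ \le\ \log(nk)+\frac1n+\frac{\varepsilon^2}{8}. \tag{6}$$

If $p(i)>0$, subtracting (6) from $\mathbb E\,\Theta_i\ge\log(nk\,p(i))$ gives

$$\mathbb E\log q_\Theta(i)\ \ge\ \log p(i)-\frac1n-\frac{\varepsilon^2}{8}. \tag{7}$$

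We may assume $P^{\otimes n}(x^n)>0$. Add (7) over $i=x_1,\dots,x_n$ and use Jensen's inequality again:

$$\log\mathbb E\,Q_\Theta^{\otimes n}(x^n)\ \ge\ \mathbb E\log Q_\Theta^{\otimes n}(x^n)\ \ge\ \log P^{\otimes n}(x^n)-1-\frac{n\varepsilon^2}{8}.\qquad\blacksquare$$

## 4. Regret on Profiles

Let $\mathcal M=\{\mu_{Q_\theta}:\theta\in G^k\}$ be the set of distinct profile distributions that come from the grid, and let $\bar\mu$ be their uniform mixture. Permuting the entries of $\theta$ does not change $\mu_{Q_\theta}$. Thus $\mu_{Q_\theta}$ is determined by how many entries of $\theta$ equal each of $\varepsilon,\dots,t\varepsilon$, and so $|\mathcal M|\le(k+1)^t$.

Let $P$ be any probability on $[k]$. Summing (5) over the sequences with profile $\varphi$ gives

$$e^{-1-n\varepsilon^2/8}\,\mu_P(\varphi)\ \le\ \mathbb E\,\mu_{Q_\Theta}(\varphi)\ \le\ \sum_{\nu\in\mathcal M}\nu(\varphi)\ \le\ (k+1)^t\,\bar\mu(\varphi). \tag{8}$$

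Since $\bar\mu$ does not depend on $P$,

$$\hat R(\mathcal I^n_{\Psi,k})\ \le\ t\log(k+1)+\frac{n\log^2(nk)}{8t^2}+1. \tag{9}$$

**Proof of Theorem 1** For $n=1$ there is a single profile, and both sides of (1) are zero. For $n\ge2$, put

$$s=(n\log n)^{1/3}>1,\qquad B=s\log n=n^{1/3}(\log n)^{4/3}>\log 2>\tfrac23 .$$

Take $k=n$ and $t=\lceil s\rceil$ in (9). Since $s\le t\le 2s$ and $n+1\le n^2$,

$$\hat R(\mathcal I_\Psi^n)\ \le\ 4s\log n+\frac{n\log^2 n}{2s^2}+1\ =\ 4B+\frac B2+1\ \le\ 6B.\qquad\blacksquare$$

**Remark 4** *As $n\to\infty$, we have $\lceil s\rceil\log(n+1)=(1+o(1))B$. The same choice of $t$ in (9) therefore gives $\hat R(\mathcal I_\Psi^n)\le(\tfrac32+o(1))\,n^{1/3}(\log n)^{4/3}$.*

## Appendix A. Infinite Alphabets

This appendix is not needed for Theorem 1. It extends the bound to the larger class $\mathcal I^n_{\Psi,\infty}=\{\mu_P:P\text{ is a probability on }\mathbb N\}$ by hashing the alphabet to $n^2$ symbols. A reduction with the same effect appears in Charikar et al. (2019, Lemma 4.1).

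**Corollary 5** *For every $n\ge1$, we have $\hat R(\mathcal I^n_{\Psi,\infty})\le 10\,n^{1/3}(\log n)^{4/3}$.*

**Proof** Again we may assume $n\ge2$. Let $h:\mathbb N\to[n^2]$ have independent uniform values. For each realization of $h$, let $P_h$ be the distribution of $h(X)$ when $X\sim P$.

For a fixed sequence $x^n$, the map $h$ is injective on the symbols of $x^n$ with probability at least $1-\binom n2/n^2\ge\frac12$. In that case $h(x_1),\dots,h(x_n)$ has the same profile as $x^n$. Weighting by $P^{\otimes n}(x^n)$ and summing over the sequences with profile $\varphi$ gives

$$\mu_P(\varphi)\le 2\,\mathbb E\,\mu_{P_h}(\varphi).$$

Now apply (8) to each $P_h$, with $k=n^2$ and $t=\lceil s\rceil$. The mixture $\bar\mu$ depends on neither $P$ nor $h$. Since $n^2+1\le n^3$,

$$\hat R(\mathcal I^n_{\Psi,\infty})\ \le\ t\log(n^2+1)+\frac{9n\log^2n}{8t^2}+1+\log2\ \le\ 6B+\frac98B+\frac32B+B\ \le\ 10B.\qquad\blacksquare$$
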